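# Sharp limitations for stabilization of LTV systems over Markov outage channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square exponential stabilization of discrete-time linear time varying (LTV) systems when the actuation channel has memory. The channel is a finite ergodic Markov chain with one connected state, any number of outage states, and independent fading while connected. For memoryless channels, Diwadkar and Vaidya bounded the sum of the positive Lyapunov exponents of a stabilizable plant in terms of the channel mean and variance. We prove that their bound holds for all plants if and only if the channel autocovariance is nonnegative at every lag. When the chain is reversible with nonnegative eigenvalues, we prove a stronger bound. For $N$ states and $M$ inputs, it replaces the variance by a weighted sum of the autocovariance at the multiples of $N/M$, and it is best possible whenever $M$ divides $N$. For the Gilbert–Elliott erasure channel we find the best constant for every $N$ and $M$. The bounds apply to all causal controllers.

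## I. Introduction

A basic question in networked control is how much instability a controller can overcome through an unreliable link. Diwadkar and Vaidya [1] studied it for an LTV plant with $M$ inputs, driven through a memoryless gain of mean $\mu$ and variance $\sigma^2$. Under uniform controllability and exponential dichotomy, their necessary condition for mean square exponential stabilization by linear feedback is

$$\frac{\zeta-1}{\mu^2}\,\sigma^2<1,\qquad \zeta=\Big(\prod_{\lambda_i>1}\lambda_i\Big)^{2/M},\tag{1}$$

where $\log\lambda_1\ge\dots\ge\log\lambda_N$ are the Lyapunov exponents. Real links tend to fail in bursts. We ask whether (1) survives such memory, and how far it can then be improved.

Memoryless channels have been studied since the uncertainty threshold principle [2]. For stabilizable single-input linear time invariant (LTI) plants, (1) is also sufficient [3], [4]. A nonlinear version appears in [5]. With Markov losses, a given LTI plant can be tested by coupled Riccati equations or matrix inequalities [6]–[8]. Explicit conditions are known for scalar plants, and for vector plants when an encoder and a decoder surround the channel [9]–[11]. In Kalman filtering with losses, plants with cycles of eigenvalues are governed by a subsampled loss process [12]–[14]. Our extremal plants use that mechanism, together with the time sharing familiar from [9], [10]. What is new is the converse: no other plant tolerates more volume growth.

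This paper makes three contributions, all for Markov channels with one connected state. Let $R$ denote the channel autocovariance.

1. Condition (1) is necessary for every plant exactly when $R(n)\ge0$ for all $n$ (Theorem 8).
2. If the chain is reversible with nonnegative eigenvalues, every stabilizable plant satisfies, for $M\le k\le N$,
$$\frac{\zeta_k-1}{\mu^2}\sum_{n\ge0}R(nk/M)\,\zeta_k^{\,n}<1,\qquad \zeta_k=(\lambda_1\cdots\lambda_k)^{2/M}.\tag{2}$$
Here $R$ is extended to real lags by its spectral formula. Keeping only the term $n=0$ gives the form (1). The bound on $\zeta_N$ is best possible when $M$ divides $N$ (Theorems 9 and 12).
3. For the Gilbert–Elliott channel we obtain the best bound on $\zeta_N$ for all $N$ and $M$ (Theorem 13).

To our knowledge, these converse bounds for vector plants are new even in the LTI case. As in [1], we take determinants in a Riccati recursion. The main new step is to follow one determinant for each eigenvalue of the channel and to couple them through a concave inequality.

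Section II describes the model. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

## II. Preliminaries

We consider

$$x(t+1)=A(t)x(t)+\gamma(t)B(t)u(t),\tag{3}$$

with $x(t)\in\mathbb R^N$, $u(t)\in\mathbb R^M$, $M\le N$, and deterministic $A(t),B(t)$. We write $\Phi(n,t)=A(n-1)\cdots A(t)$, with $\Phi(n,n)=I$.

**Assumption 1 (Outage channel).** The process $s(t)$, $t\in\mathbb Z$, is a stationary, irreducible, aperiodic Markov chain on a finite set, with transition matrix $T$ and stationary law $\pi$. Let $\xi(t)$ be the indicator that $s(t)$ equals a distinguished state $1$. Then $\gamma(t)=\xi(t)g(t)$, where the $g(t)$ are i.i.d., independent of the chain, square integrable, and of nonzero mean. The variance $\sigma^2$ of $\gamma(t)$ is positive.

Assumption 1 is in force throughout. A chain with one state gives the channel of [1]. Rescaling $u$, we take $Eg=1$, which does not affect (1) or (2). With $q=1/Eg^2\in(0,1]$,

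$$\mu=\pi_1,\qquad R(0)=\sigma^2=\frac{\mu}{q}-\mu^2,\qquad R(n)=\mu\big(T^n(1,1)-\mu\big)\quad(n\ge1).\tag{4}$$

Condition (1) reads $\zeta<z_\infty$, where $z_\infty:=1+\mu^2/\sigma^2=1/(1-q\mu)$.

The next assumption is used only where it is named.

**Assumption 2.** The chain is reversible and $T$ has no negative eigenvalue.

Under Assumption 2, $T$ is self-adjoint on $L^2(\pi)$. Project the indicator of state $1$ onto the eigenspaces with positive eigenvalue. Call the nonzero projections $\psi_0,\dots,\psi_J$, with eigenvalues $1=r_0>r_1>\dots>r_J>0$. Then $\psi_0\equiv\mu$. The numbers $\nu_j:=\psi_j(1)=\|\psi_j\|^2/\mu$ are positive, and their sum is at most $1$. Putting $c_j=\mu\nu_j$ for $j\ge1$, we have, for $n\ge1$,

$$T^n(i,1)=\mu+\sum_{j=1}^J r_j^n\psi_j(i),\qquad R(n)=\sum_{j=1}^Jc_jr_j^n,\qquad \sum_{j=1}^Jc_j\le\sigma^2.\tag{5}$$

The middle formula defines $R$ at all positive real lags. For real $L\ge1$ and $0\le z<r_1^{-L}$ (any $z\ge0$ if $J=0$), set

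$$V_L(z)=\sum_{n\ge0}R(nL)z^n=\sigma^2+\sum_{j=1}^J\frac{c_jzr_j^L}{1-zr_j^L}.$$

For $z\ge1$ in this range, $(z-1)V_L(z)$ increases continuously from $0$ to $\infty$. Let $z_L>1$ be the unique solution of

$$(z_L-1)V_L(z_L)=\mu^2.\tag{6}$$

If $J\ge1$, then $z_L$ increases strictly to $z_\infty$ as $L\to\infty$.

**Remark 3.** Assumption 2 covers every channel whose times between connections are i.i.d. finite mixtures of geometric variables. Take outage states $j$ with $T(j,j)=h_j\in(0,1)$, $T(j,1)=1-h_j$ and $T(1,j)=w_jh_j$, where $w_j>0$ and $\sum w_j\le1$. The return time exceeds $n\ge1$ with probability $\sum w_jh_j^n$. The transition graph is a star, so the chain is reversible. The Schur complement at state $1$ of the symmetrized matrix is $1-\sum w_j\ge0$, so no eigenvalue is negative.

**Definition 4 (Stabilizability).** An admissible $u(t)$ is any measurable function of $x(0)$, of $s(l)$ for $l\le t$, of $g(l)$ for $l<t$, and of an independent random seed. The plant is *stabilizable* if there are $K<\infty$ and $\beta\in(0,1)$ such that, for each $x(0)$, some admissible control gives $E\|x(t)\|^2\le K\beta^t\|x(0)\|^2$ for all $t\ge0$.

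**Definition 5 (Lyapunov exponents).** Let $\|\Phi^{\wedge k}\|$ be the product of the $k$ largest singular values of $\Phi$. As in [1], we assume that the limits

$$\lambda_1\cdots\lambda_k=\lim_{n\to\infty}\|\Phi(n,0)^{\wedge k}\|^{1/n},\qquad 1\le k\le N,$$

exist and are positive and finite. For each $k$ we put $m=\min(k,M)$ and $\zeta_k=(\lambda_1\cdots\lambda_k)^{2/m}$.

Our necessary conditions require nothing else of the plant. The matching constructions belong to the following class.

**Definition 6 (Scheduled plant).** A plant is *scheduled* if $A(t)=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with all $\lambda_i>1$, $B(t)$ is periodic with $M$ distinct coordinate vectors as columns, and every coordinate vector occurs in each period.

Such a plant is bounded, uniformly controllable and uniformly antistable, so it meets the assumptions of [1]. We *serve* coordinate $i$ at time $t$ by applying $-q\lambda_ix_i(t)$ to its input. Unused inputs are set to zero. Since $E(1-qg)^2=1-q$, this linear feedback gives

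$$E\,x_i(n)^2=\lambda_i^{2n}x_i(0)^2\;E\prod_{t<n:\ i\text{ served at }t}\big(1-q\xi(t)\big).\tag{7}$$

## III. Main Results

We first reduce necessary conditions to determinant bounds. Fix $k$ and a function $\phi$ on the channel states with $0<\phi\le1$. Given a horizon $n$ and $k\times m$ matrices $H_0,\dots,H_{n-1}$ of rank $m$, consider the coupled Riccati recursion (compare [6], [7])

$$P_n(i)=\phi(i)I,\qquad P_t(i)=\sum_jT(i,j)P_{t+1}(j)-T(i,1)\,\Omega_t,\tag{8}$$

$$S_t=P_t(1),\qquad \Omega_t=q\,S_{t+1}H_t(H_t'S_{t+1}H_t)^+H_t'S_{t+1},$$

where $^+$ is the pseudoinverse. By induction, $P_t(i)\ge0$, $0\le\Omega_t\le qS_{t+1}$, and $\operatorname{rank}\Omega_t\le m$. The average $\bar P_t=\sum_i\pi_iP_t(i)$ satisfies

$$\bar P_t=\bar P_{t+1}-\mu\,\Omega_t.\tag{9}$$

**Lemma 7.** Suppose there are $c,\Theta>0$ such that $\det\bar P_0\ge c\,\Theta^n$ for all $n$ and all choices of the $H_t$. Then every stabilizable plant with $M$ inputs and at least $k$ states satisfies $\Theta(\lambda_1\cdots\lambda_k)^2<1$.

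**Proof.** Fix $n$. By the singular value decomposition, $C\Phi(n,0)=\Sigma O'$, where $C'$ and $O$ are $N\times k$ with orthonormal columns and $\Sigma$ is the diagonal matrix of the $k$ largest singular values.

Put $y(t)=C\Phi(n,t)x(t)$. Choose $H_t$ of rank $m$ whose range contains that of $C\Phi(n,t+1)B(t)$. Then $y(t+1)=y(t)+\gamma(t)H_tv(t)$ for an admissible $v(t)$.

For fixed $y$ and $v$, completing the square gives

$$E\,(y+gH_tv)'S_{t+1}(y+gH_tv)\ge y'(S_{t+1}-\Omega_t)y.$$

This covers the case $s(t)=1$. Otherwise $y(t+1)=y(t)$. By (8), the quantity $E\,y(t)'P_t(s(t-1))y(t)$ is therefore nondecreasing in $t$. Hence

$$E\|x(n)\|^2\ge E\|y(n)\|^2\ge y(0)'\bar P_0\,y(0).$$

Letting $x(0)$ range over the column space of $O$, stabilizability gives $\Sigma\bar P_0\Sigma\le K\beta^nI$. Taking determinants and $n$th roots yields $\Theta(\lambda_1\cdots\lambda_k)^2\le\beta^k<1$. ∎

The first theorem identifies the channels for which the bound of [1] remains true.

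**Theorem 8.** If $R(n)\ge0$ for all $n\ge1$, then every stabilizable plant has $\zeta_k<z_\infty$ for all $k$, and so satisfies (1). If $R(\ell)<0$ for some $\ell$, then some single-input scheduled plant violates (1) and is stabilized by periodic linear feedback.

**Proof.** Let $R\ge0$ and take $\phi=1$. Iterating (8) gives $P_t(i)=I-\sum_{l=t}^{n-1}T^{l-t+1}(i,1)\Omega_l$. Thus

$$\bar P_t-S_t=\mu^{-1}\sum_{l=t}^{n-1}R(l-t+1)\,\Omega_l\ge0.$$

So $\Omega_t\le q\bar P_{t+1}$. Since $\Omega_t$ has rank at most $m$, (9) gives inductively $\bar P_t>0$ and $\det\bar P_t\ge(1-q\mu)^m\det\bar P_{t+1}$. Apply Lemma 7 with $\Theta=z_\infty^{-m}$.

Now let $R(\ell)<0$. Then

$$\omega:=E\big[(1-q\xi(0))(1-q\xi(\ell))\big]=z_\infty^{-2}+q^2R(\ell)<z_\infty^{-2}.$$

Choose $\delta>0$ and $\zeta>z_\infty$ with $(1+\delta)\omega\zeta^2<1$. By ergodicity, some multiple $N\ge2$ of $\ell$ has $T^{2N-\ell}(i,j)\le(1+\delta)\pi_j$ for all $i,j$.

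Take all $\lambda_i=\zeta^{1/(2N)}$ and split the coordinates into groups of $\ell$. Run through the first group twice, then through the second group twice, and so on. Each coordinate is served at two times, $\ell$ apart, in every period of length $2N$. By (7) and the Markov property, each further pair of services multiplies its mean square by at most $(1+\delta)\omega\zeta^2<1$. Yet $\zeta_N=\zeta>z_\infty$. ∎

We now come to the main bound.

**Theorem 9.** Under Assumption 2, every stabilizable plant satisfies

$$\zeta_k<z_{k/m},\qquad 1\le k\le N.$$

For $k\ge M$, this is (2).

**Proof.** The case $J=0$ is in Theorem 8, so let $J\ge1$ and $L=k/m$. Sums over $j$ in the spectral formulas below run from $1$ to $J$. Fix $\eta>0$ so small that $\phi=\frac12-\eta\sum_j\psi_j$ takes values in $(0,1]$.

*Step 1: splitting the recursion.* From (8),

$$P_t(i)\ge\sum_{i'\ne1}T(i,i')P_{t+1}(i')+(1-q)T(i,1)S_{t+1}.$$

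Some coefficient on the right is positive. For $i\ne1$, Assumption 2 gives $T(i,i)\ge\pi_i>0$. For $i=1$, all coefficients could vanish only if $T(1,1)=q=1$, which would force $\sigma^2=0$. Hence all $P_t(i)$ are positive definite.

Define positive definite matrices by

$$D_{j,n}=\eta I,\qquad D_{j,t}=r_j(D_{j,t+1}+\Omega_t).\tag{10}$$

Using $T\psi_j=r_j\psi_j$, (5) and (9), backward induction in (8) gives $P_t(i)=\bar P_t-\sum_j\psi_j(i)D_{j,t}$. At $i=1$, this says

$$\bar P_t=S_t+\sum_j\nu_jD_{j,t}.\tag{11}$$

*Step 2: one time step.* Write $\Omega_t=WW'$ with $W=\sqrt q\,S_{t+1}H_t(H_t'S_{t+1}H_t)^{-1/2}$. For $X>0$, let $\Gamma(X)=(W'X^{-1}W)^{-1}$. Since

$$v'\Gamma(X)v=\min\{y'Xy:\ W'y=v\},$$

the map $\Gamma$ is homogeneous and superadditive. Also $\Gamma(S_{t+1})=q^{-1}I$. Therefore (11) gives

$$\Gamma(\bar P_{t+1})\ge q^{-1}I+\sum_j\nu_j\Gamma(D_{j,t+1}).\tag{12}$$

Multiplying $W$ on the right by an orthogonal matrix, we may assume that $\Gamma(\bar P_{t+1})$ is diagonal. For $1\le l\le m$, define $b(t,l)\in(0,\infty)^J$ by

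$$b_j(t,l)=\log\Big(1+\frac1{\Gamma(D_{j,t+1})_{ll}}\Big).$$

Define also

$$\Psi(b)=\log\left(1+\frac{\mu^2}{\sigma^2+\sum_jc_j/(e^{b_j}-1)}\right).$$

By (9), Sylvester's determinant identity, the diagonal entries of (12), and (4),

$$\log\frac{\det\bar P_{t+1}}{\det\bar P_t}=\sum_{l=1}^m\log\Big(1+\frac{\mu}{\Gamma(\bar P_{t+1})_{ll}-\mu}\Big)\le\sum_{l=1}^m\Psi\big(b(t,l)\big).\tag{13}$$

Similarly, (10) gives

$$\log\frac{\det D_{j,t}}{\det D_{j,t+1}}=k\log r_j+\log\det\big(I+\Gamma(D_{j,t+1})^{-1}\big)\ge k\log r_j+\sum_{l=1}^mb_j(t,l).\tag{14}$$

The last inequality holds because $\log(1+1/x)$ is convex and the diagonal of a symmetric matrix is a doubly stochastic average of its eigenvalues.

*Step 3: concavity.* Put $c_0=\sigma^2-\sum_jc_j$, which is nonnegative by (5). Put $w_0=1$ and $w_j=1-e^{-b_j}$. The denominator in $\Psi$ equals $\sum_{j=0}^Jc_j/w_j$. Its reciprocal is

$$\min\Big\{\sum_{j=0}^J w_jy_j^2/c_j:\ \sum_{j=0}^Jy_j=1\Big\},$$

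with the index $0$ omitted if $c_0=0$. This is concave and nondecreasing in $w$, and each $w_j$ is concave and increasing in $b_j$. So $\Psi$ is concave and nondecreasing.

*Step 4: averaging.* Let $\bar b$ be the average of the $mn$ vectors $b(t,l)$, and let

$$\chi=\frac1{mn}\log\frac{\det\bar P_n}{\det\bar P_0}.$$

Summing (13) and using Jensen's inequality gives $\chi\le\Psi(\bar b)$.

Next sum (14). Use $\nu_jD_{j,0}\le\bar P_0$, which follows from (11), together with $\bar P_n=I/2$ and $D_{j,n}=\eta I$. This gives

$$\bar b_j\le-\chi-L\log r_j+\frac{K_0}{n},\qquad K_0=L\max_j\log\frac1{2\eta\nu_j}.$$

Here $K_0>0$ because $\phi(1)>0$.

Suppose $\chi>\log z_L+K_0/n$. Then $\bar b_j<b_j^*:=-\log(z_Lr_j^L)$ for every $j$. By (6),

$$\chi\le\Psi(b^*)=\log\Big(1+\frac{\mu^2}{V_L(z_L)}\Big)=\log z_L,$$

a contradiction. Thus $\det\bar P_0\ge2^{-k}e^{-mK_0}z_L^{-mn}$, and Lemma 7 applies with $\Theta=z_L^{-m}$. ∎

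**Remark 10.** In [1], condition (1) is read as a small gain condition in which $\sigma^2$ is the gain of the uncertainty. Theorem 9 replaces that gain by $V_{k/m}(\zeta_k)$. In effect, $k$ modes sharing $m$ inputs can interleave their uses of the channel to depth $k/m$. No time variation of the plant removes more of the correlation.

To show that the bound is attained, fix an integer $L\ge1$ and put

$$\omega_n=E\prod_{l=0}^{n-1}\big(1-q\xi(lL)\big).$$

**Lemma 11.** Suppose $\limsup\omega_n^{1/n}\le1/z$ with $z>1$. Let $\lambda_1\ge\dots\ge\lambda_N>1$ satisfy $\lambda_1^{2L}<z$ and $(\lambda_1\cdots\lambda_N)^{2/M}<z$. Then some scheduled plant with these $\lambda_i$ and $M$ inputs is stabilized by periodic linear feedback.

**Proof.** The numbers $\theta_i=2L\log\lambda_i/\log z$ lie in $(0,1)$ and have sum less than $LM$. For a large integer $d$, the integers $n_i=\lfloor\theta_id\rfloor+1$ satisfy $n_i\le d$ and $\sum n_i\le LMd$.

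List the coordinates in order, repeating $i$ exactly $n_i$ times, and deal the list cyclically to $d$ phases. Each phase receives at most $LM$ coordinates, all distinct. Let each phase last $nL$ steps, and serve its coordinates in rotation in $L$ groups of size at most $M$. Pad $B(t)$ with unused coordinate vectors.

Given the past, the law of the chain at the first service of $i$ in a phase is at most $\pi/\pi_{\min}$. So each phase serving $i$ contributes at most $\omega_n/\pi_{\min}$ to the expectation in (7). One period therefore contributes at most

$$z^{\theta_idn}(\omega_n/\pi_{\min})^{n_i}.$$

Since $n_i>\theta_id$, this is less than $1$ for every $i$ when $n$ is large. ∎

**Theorem 12.** Let Assumption 2 hold.

(a) For every integer $L\ge1$, Lemma 11 applies with $z=z_L$.

(b) If $M$ divides $N$, the supremum of $\zeta_N$ over stabilizable plants with $N$ states and $M$ inputs is exactly $z_{N/M}$.

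(c) If $M=N$ and every $B(t)$ is invertible, the plant is stabilizable if and only if $\lambda_1^2<z_1$.

**Proof.** (a) Let $U(z)=\sum_{n\ge1}T^{nL}(1,1)z^n$. For small $|z|$, (4) gives $q^{-1}+U(z)=V_L(z)/\mu+\mu/(1-z)$.

Expand the product defining $\omega_n$. By the Markov property, indices $l_1<\dots<l_p$ contribute $(-q)^p\mu\prod_{i<p}T^{(l_{i+1}-l_i)L}(1,1)$. Summing over all index sets and over $n$,

$$\sum_{n\ge0}\omega_nz^n=\frac1{1-z}-\frac{\mu z}{(1-z)^2\,(q^{-1}+U(z))}=\frac{\mu^2+V_L(z)}{\mu^2-(z-1)V_L(z)}.$$

This rational function has no pole in $[0,z_L)$. Pringsheim's theorem [15, Theorem IV.6] states that a power series with nonnegative coefficients and finite radius of convergence is singular at that radius. Hence $\limsup\omega_n^{1/n}\le1/z_L$.

(b) Theorem 9 gives the upper bound. Conversely, take $L=N/M$ and all $\lambda_i$ equal. Both conditions on the $\lambda_i$ in Lemma 11 then reduce to $\zeta_N<z_L$.

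(c) Necessity is Theorem 9 with $k=1$. For sufficiency, use $u=-qB(t)^{-1}A(t)x$, as in [1]. With $L=1$, this gives $E\|x(n)\|^2=\omega_n\|\Phi(n,0)x(0)\|^2$. By (a), it decays exponentially when $\lambda_1^2<z_1$. ∎

We next remove the divisibility condition for the Gilbert–Elliott channel, in which $g\equiv1$ and the states are $0$ and $1$. Write $T_{ij}=T(i,j)$ and assume $T_{00}>0$. Let $\varepsilon=\pi_0$ be the loss probability and $r=T_{00}-T_{10}=\det T$ the correlation coefficient. Put

$$a_n=T^n(0,0)=\varepsilon+(1-\varepsilon)r^n.$$

**Theorem 13.** For the Gilbert–Elliott channel, write $k=Lm+\rho$ with integers $L\ge1$ and $0\le\rho<m$, and set

$$\Theta_k=\begin{cases}a_L^{\,m-\rho}\,a_{L+1}^{\,\rho},&r\ge0,\\[2pt] a_1^{\,m},&r<0.\end{cases}$$

Every stabilizable plant satisfies $\Theta_k(\lambda_1\cdots\lambda_k)^2<1$ for all $k$. For every $N$ and $M\le N$, the supremum of $(\lambda_1\cdots\lambda_N)^2$ over stabilizable plants is exactly $1/\Theta_N$.

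**Proof.** Take $\phi=1$. For $X\ge0$, define $\mathcal M_t(X)$ by

$$y'\mathcal M_t(X)y=\min_v\,(y+H_tv)'X(y+H_tv).$$

Then (8) becomes

$$P_t(i)=T_{i0}P_{t+1}(0)+T_{i1}\mathcal M_t(S_{t+1}).\tag{15}$$

In particular, $P_t(0)>0$.

*Necessity for $r\ge0$.* Let $0\le\alpha_1(t)\le\dots\le\alpha_k(t)$ be the eigenvalues of $P_{t+1}(0)^{-1}\mathcal M_t(S_{t+1})$. Diagonalizing the two forms in (15) simultaneously gives

$$\frac{\det P_t(0)}{\det P_{t+1}(0)}=\prod_{l=1}^k\big(T_{00}+T_{01}\alpha_l(t)\big).\tag{16}$$

It also shows that $P_t(0)^{-1}S_t$ has eigenvalues $f(\alpha_l(t))$, where

$$f(\alpha)=\frac{T_{10}+T_{11}\alpha}{T_{00}+T_{01}\alpha}.$$

The function $f$ is nondecreasing because $r\ge0$.

The matrix $S_{t+1}-\mathcal M_t(S_{t+1})$ is nonnegative and has rank at most $m$. Subtracting such a matrix leaves the $l$th smallest eigenvalue at least as large as the original $(l-m)$th, by Weyl's inequality [16]. Hence

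$$\alpha_l(t)\ge f\big(\alpha_{l-m}(t+1)\big),\qquad l>m,\quad t\le n-2.$$

For $t<n-L$ and $jm<l\le\min((j+1)m,k)$, iteration gives $\alpha_l(t)\ge f^{\circ j}(0)$. By induction, $f^{\circ j}(0)=T^j(1,0)/T^j(0,0)$. So the $l$th factor in (16) is at least $a_{j+1}/a_j$.

These lower bounds multiply to $\Theta_k$. In each of the at most $L$ remaining steps, (16) is at least $T_{00}^k$. Since $\bar P_0\ge\varepsilon P_0(0)$, Lemma 7 applies.

*Sharpness for $r\ge0$.* Write $N=LM+\rho$, take $A=\lambda I$, and number the coordinates from $0$. At time $t$, serve coordinates $tM,\dots,tM+M-1$ modulo $N$.

Coordinate $i$ is served at the times $\lfloor(i+jN)/M\rfloor$, $j\ge0$. The gaps equal $L$ or $L+1$. Any $M$ consecutive gaps sum to $N$, so exactly $\rho$ of them equal $L+1$.

The expectation in (7) is the probability that all services are lost. By the Markov property, it is multiplied by $\Theta_N$ every $N$ steps after the first service. Thus the plant is stabilized whenever $\Theta_N\lambda^{2N}<1$.

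*The case $r<0$.* Define $Q_n=I$ and $Q_t=T_{00}Q_{t+1}+T_{01}\mathcal M_t(Q_{t+1})$. Then $\det Q_t=a_1^m\det Q_{t+1}$. The map $\mathcal M_t$ is monotone, $\mathcal M_t(X)\le X$, and $T_{i0}\ge T_{00}$ for both $i$. So (15) gives $P_t(i)\ge Q_t$ by induction, and Lemma 7 applies.

For sharpness, use Lemma 11 with $L=1$, $\omega_n=\varepsilon a_1^{n-1}$, $z=1/a_1$, and all $\lambda_i$ equal. ∎

**Remark 14.** For one input and $r\ge0$, the sharp condition takes the form

$$\Pr\{\gamma(N)=0\mid\gamma(0)=0\}\;(\lambda_1\cdots\lambda_N)^2<1.$$

The rotating schedule in the proof becomes time invariant in cyclically shifted coordinates. For $r\ge0$, the constants $\Theta_N$ are therefore also optimal among LTI plants.

## IV. Examples

### A. Example 1

Take a single input and a Gilbert–Elliott channel with $\varepsilon=0.1$ and $r=0.9$. Condition (1) allows $(\lambda_1\cdots\lambda_N)^2$ up to $10$ in every dimension. The true suprema, rounded, are as follows.

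| $N$ | 1 | 2 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|
| $1/a_N$ | 1.10 | 1.21 | 1.58 | 2.42 | 4.78 | 9.56 |

Consider twenty exponents with $\lambda_i^2=1.09$. They satisfy (1), since $1.09^{20}\approx5.60$. Each also passes the scalar test $a_1\lambda_i^2<1$, since $a_1=0.91$. By Theorem 13, no single-input plant with these exponents is stabilizable.

### B. Example 2

With memory, no condition on the exponents alone is both necessary and sufficient, even for controllable single-input LTI plants. Take a Gilbert–Elliott channel with $r>0$, and let

$$A=\lambda I_2,\qquad B(t)=(\cos t\theta,\ \sin t\theta)',\qquad 0<\theta\le\pi/2.$$

In rotating coordinates, this is a controllable LTI plant with eigenvalues $\lambda e^{\pm\mathrm i\theta}$. Put $z=\lambda^2$. For $\theta=\pi/2$, the proof of Theorem 13 shows that it is stabilizable exactly when $z<a_2^{-1/2}$. We show that every $\theta<\pi/2$ fails at some smaller $z$.

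Let $z<1/a_1$, and note that $a_2^{-1/2}<1/a_1$. Let $v_t$ be a unit normal to $B(t)$, and let $\tau\ge1$ be the time the chain takes to reach state $1$. With $E_i$ denoting expectation from state $i$, define

$$Q_t(i)=E_i\big[z^\tau v_{t+\tau-1}v_{t+\tau-1}'\big],\qquad F(w)=E_1w^\tau=1-\frac{(1-w)(1-rw)}{1-a_1w}.$$

The $Q_t(i)$ are bounded and satisfy $Q_t(i)=z[T_{i0}Q_{t+1}(0)+T_{i1}v_tv_t']$.

Put $w=ze^{2\mathrm i\theta}$. Minimizing the form $Q_{t+1}(1)$ along $B(t)$ leaves $\kappa\,v_tv_t'$, where

$$\kappa=\frac{\det Q_{t+1}(1)}{B(t)'Q_{t+1}(1)B(t)}=\frac{F(z)^2-|F(w)|^2}{2\,(F(z)-\operatorname{Re}F(w))}.$$

If $\kappa\ge1$, then $E\,x(t)'Q_t(s(t-1))x(t)$ is nondecreasing under every control, so the plant is not stabilizable. The condition $\kappa\ge1$ is equivalent to $|1-F(z)|\ge|1-F(w)|$, that is, to

$$(1-F(z))^2|1-a_1w|^2-|1-w|^2|1-rw|^2\ge0.\tag{17}$$

On the circle $|w|=z$, the left side is a strictly concave quadratic in $\operatorname{Re}w$ that vanishes at $w=z$. Since $a_2=(1+r)a_1-r$,

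$$2-F(z)-F(-z)=\frac{2(1-a_2z^2)}{1-a_1^2z^2}.$$

So at $z=a_2^{-1/2}$, the quadratic also vanishes at $w=-z$. Thus (17) is strict there for $0<\theta<\pi/2$. By continuity it holds for slightly smaller $z$.

### C. Example 3

Some structural assumption on the channel is needed, because the autocovariance alone imposes no limitation. Draw independent blocks of three slots uniformly from $100,010,001,111$, and shift the sequence by a uniform random phase. This erasure process is stationary, with $\mu=1/2$ and $R(n)=0$ for $n\ge1$. Every block contains a delivery. Hence $u=-\lambda x$ brings the scalar plant $x(t+1)=\lambda x(t)+\gamma(t)u(t)$ to zero within five steps, for every $\lambda$.

## V. Conclusions

For Markov channels with one connected state, the limitation of [1] holds for all LTV plants exactly when the autocovariance is nonnegative. For reversible chains with nonnegative eigenvalues, it strengthens to (2). The resulting bound on the sum of the Lyapunov exponents is optimal when $M$ divides $N$, and Theorem 13 gives the optimal bound for all $N$ and $M$ over the Gilbert–Elliott channel.

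We have not determined the best constant for general reversible chains when $M$ does not divide $N$. For unequal exponents, Theorem 9 and Lemma 11 give outer and inner bounds on the spectra of stabilizable plants, and these need not coincide.
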